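# Random data down-sampling beyond the union bound: repairing and resampling an experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data of an inverse problem with $K$ parameters can be thinned out by drawing $c$ sensors independently, possibly many times, and keeping the best design. Matrix concentration certifies such a design only when $c$ is of order $K\log K$, while the Kadison–Singer theorem shows that good designs of order $K$ exist. We determine what happens in between.

Consider independent, centered, finitely supported symmetric $K\times K$ random matrices $X_i$ of bounded trace norm. Let $1-2Kq$ be the two-sided matrix Bennett bound for their sum, at a radius not exceeding $\|\sum_i\mathbb E|X_i|\|$. We prove that, once the radius is enlarged by a dimension-free term of Kadison–Singer size, the success probability is at least $e^{-Kq}$. Success can even be made certain by redrawing, on average, at most a fraction $q$ of the summands, without changing the law of any single one.

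For uncorrelated noise and leverage score sampling, the best of $R\ge2$ designs therefore preserves the Fisher Information Matrix to relative accuracy $\varepsilon\in(0,1)$, with constant probability, when
$$c=(1+o(1))\,\frac{K\log(K/\log R)}{(1+\varepsilon)\log(1+\varepsilon)-\varepsilon},\qquad K/\log R\to\infty .$$
The leading constant is optimal, already for Schrödinger potential reconstruction in a suitable smooth basis.

**Keywords:** inverse problems, Fisher Information Matrix, matrix sketching, matrix concentration, Kadison–Singer problem, Schrödinger potential reconstruction

## 1. Introduction

An inverse problem asks for a parameter $p\in\mathbb R^K$, given noisy observations
$$y(\xi)=\mathcal F(\xi,p)+\eta(\xi),\qquad \xi\in\Xi .$$
Here $\Xi$ is a large finite set of candidate experiments, which we call sensors, and $\eta\sim\mathcal N(0,\Gamma)$. Let $G$ be the Jacobian of $\mathcal F$ at a nominal parameter $p_*$. Near $p_*$, the sensitivity of the data is described by the Fisher Information Matrix (FIM)
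$$\mathcal I=G^\top\Gamma^{-1}G,$$
which we assume to be positive definite.

Hellmuth, Klingenberg and Li [14] propose to keep a small random part of the data that reproduces $\mathcal I$. They split $\mathcal I$ into elementary contributions, draw $c$ of them independently, and form an unbiased sketch $\tilde{\mathcal I}_c$. We say that the design has *accuracy* $\varepsilon$ if
$$(1-\varepsilon)\,\mathcal I\preceq\tilde{\mathcal I}_c\preceq(1+\varepsilon)\,\mathcal I. \tag{1}$$
This preserves the two quantities tracked in [14], the smallest eigenvalue and the inverse condition number, up to factors $1-\varepsilon$ and $(1-\varepsilon)/(1+\varepsilon)$. The guarantee in [14] is based on the Frobenius norm and needs at least $K^2$ samples. The experiments there succeed with $c=2K$. They use a further mechanism that the guarantee does not cover: many ensembles are generated, and the best one is kept.

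Two classical theories apply to this situation. Take uncorrelated noise, sample by leverage scores, and put
$$h(u)=(1+u)\log(1+u)-u .$$
By the matrix Chernoff inequality [1, 9, 21, 24], $c\ge K\tau/h(\varepsilon)$ sensors give (1) with probability at least $1-2Ke^{-\tau}$. This is a union bound over $K$ directions, and it is void for $\tau\le\log(2K)$. The analysis of best-of-$R$ sampling by Haberstich, Nouy and Perrin [13] rests on it, and so requires $c>K\log(2K)/h(\varepsilon)$ however large $R$ is.

On the other side, spectral sparsification [6] and the solution of the Kadison–Singer problem [17] produce good designs with $O(K/\varepsilon^2)$ sensors; see also [11, 15, 19]. These theorems do not say how the good designs are placed among the random ones. We ask:

> *How likely is a small random design to preserve $\mathcal I$, and how much of it must be changed when it does not?*

We show that the Chernoff exponent answers both questions far below the threshold $K\log K$. In the setting above, let $0<\varepsilon<1$, $\tau\ge0$ and $c\ge K(\sqrt\tau+C_1)^2/h(\varepsilon)$, with a universal constant $C_1$. Then the following hold.

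- The design has accuracy $\varepsilon$ with probability at least $\exp(-Ke^{-\tau})$.
- It can always be turned into a design of accuracy $\varepsilon$ by replacing, on average, at most a fraction $e^{-\tau}$ of its sensors. Each sensor keeps its original distribution.

Conversely, if $9\le\tau\le(K-1)/4$ and $c\le K(\sqrt\tau-3)^2/h(\varepsilon)$, there is a Schrödinger potential problem for which the probability is at most $\exp(-2Ke^{-\tau})$. In the worst case, keeping the best of $R$ designs therefore replaces $\log K$ by $\log(K/\log R)$ in the sample size, with the same leading constant.

The positive statements come from a general theorem on independent, finitely supported symmetric matrices of bounded trace norm (Theorem 1). The summands may be indefinite, so the theorem also covers the sampling of sensor pairs that [14] introduces for correlated noise. The main difficulty is to control both ends of the spectrum with prescribed weights. Even the existence of one successful outcome is then a Kadison–Singer statement.

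The closest earlier result is the Boolean small-ball inequality of Akbas and Sra [3]. For uniform signs $s_i$, they prove
$$\mathbb P\Big(\big\|\textstyle\sum_i s_iA_i\big\|<r\Big)\ge\exp\Big(-C\textstyle\sum_i\|A_i\|_F^2/r^2\Big)$$
once $r$ exceeds a constant multiple of the matrix standard deviation and of $\max_i\|A_i\|_F$. They also obtain unbiased rounding laws with a relative entropy bound. Related signing laws are constructed by Ercan [12], and Gaussian coefficients are studied in [2, 20].

At a radius of $s$ standard deviations, the bound of [3] reads $\exp(-CK/s^2)$. For rank-one sums in Weaver's normalization, Theorem 1 replaces $s^{-2}$ by the Bennett tail, which is $e^{-(1/2-o(1))s^2}$ for large $s$ in the Gaussian range. It also allows general independent summands and adds the repair statement. It does not contain [3], whose norm hypothesis is weaker. Scalar predecessors are Šidák's inequality [22] and Srinivasan's use of positive correlation in randomized rounding [23].

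The proof has two stages. We first inspect the draws in order and hide those that would bring the running sum too close to a spectral barrier. We then redraw the hidden ones together, using the results of [17]. Setting dangerous variables aside is the idea behind Beck's algorithmic local lemma [7], and barrier potentials go back to [6]. The new step is a hiding rule that leaves the hidden draws conditionally independent and keeps their expected fraction below the Bennett tail.

Section 2 collects the tools. Section 3 proves the general theorem and applies it to experimental design. Section 4 establishes sharpness for the Schrödinger equation, and Section 5 discusses limitations.

## 2. Technical preparations

All matrices in the proofs are real and symmetric unless stated otherwise. We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator, Frobenius and trace norms, and $|A|=(A^2)^{1/2}$. Block diagonal matrices are written $A\oplus B$. We use two elementary facts repeatedly:

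- If $\pm A\preceq B$, then $\|A\|_1\le\operatorname{tr}B$.
- $(\mathbb EA)^2\preceq\mathbb EA^2$, also for conditional expectations.

### 2.1. Matrix sketching and the union bound

**Assumption 1.** The labels $\omega_1,\dots,\omega_n$ are independent and take finitely many values. The $K\times K$ matrices $X_i=X_i(\omega_i)$ have mean zero and satisfy
$$\|X_i\|\le L,\qquad \|X_i\|_1\le\delta,\qquad \sum_i\mathbb E|X_i|\preceq\mu I,\qquad \sum_i\mathbb EX_i^2\preceq vI,$$
where $0<L\le\delta\le\mu$ and $0<v\le L\mu$.

The relations $L\le\delta$ and $v\le L\mu$ can always be arranged by decreasing $L$ and $v$. Put
$$q=q(t)=\exp\Big(-\frac{v}{L^2}\,h\Big(\frac{Lt}{v}\Big)\Big),\qquad D=\frac1\mu\sum_i\mathbb E\|X_i\|_1\le K. \tag{2}$$
The matrix Bennett inequality [24] states that $\mathbb P(\|\sum_iX_i\|\le t)\ge1-2Kq$.

We will need the following properties of $h$. It satisfies $h(u)\le u^2/2$ for $u\ge0$. The ratio $h(u)/u^2$ decreases, so $h(u)\ge u^2/3$ on $[0,1]$ and $h(u)\ge u^2/4$ on $[0,3]$. Finally $\sqrt h$ is $2^{-1/2}$-Lipschitz on $[0,\infty)$, because $(h')^2\le2h$.

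### 2.2. A barrier with an exponential tail

For $H\prec0$ define
$$\Phi(H)=-\log\det(I-e^H)=\sum_{k\ge1}\frac1k\operatorname{tr}e^{kH},\qquad g(H)=(e^{-H}-I)^{-1}\succ0 .$$
Far from the boundary, $\Phi$ behaves like the trace exponential of the Chernoff method. At the boundary it is infinite. It is the trace of a convex function and has gradient $g$, so
$$\Phi(H')\ge\Phi(H)+\operatorname{tr}\big(g(H)(H'-H)\big)\qquad\text{for }H,H'\prec0. \tag{3}$$

**Lemma 1.** *Let $H\prec0$, let $Z$ be symmetric, and put $M=g(H)^{1/2}(e^Z-I)g(H)^{1/2}$. If $\|M\|\le1/2$, then $H+Z\prec0$ and*
$$\Phi(H+Z)\le\Phi(H)+\operatorname{tr}M+\|M\|_F^2 .$$

*Proof.* Put $E=e^{H/2}e^Ze^{H/2}$. Then
$$I-E=(I-e^H)^{1/2}(I-M)(I-e^H)^{1/2}\succ0 .$$
The eigenvalues of $e^{H+Z}$ are log-majorized by those of $E$; this is the majorization form of the Golden–Thompson inequality [4]. Hence $\|e^{H+Z}\|\le\|E\|<1$, and $\operatorname{tr}e^{k(H+Z)}\le\operatorname{tr}E^k$ for all $k\ge1$. Summing over $k$ gives
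$$\Phi(H+Z)\le-\log\det(I-E)=\Phi(H)-\log\det(I-M).$$
Now use $-\log(1-y)\le y+y^2$, which holds for all $y\le1/2$. ∎

### 2.3. Random signs

**Lemma 2.** *Let $A_1,\dots,A_m$ and $B_1,\dots,B_m$ satisfy $\pm A_j\preceq B_j$, $\operatorname{tr}B_j\le\eta$ and $\sum_jB_j\preceq\kappa I$, where $0<\eta\le\kappa$. For independent uniform signs $s_j$ and any $x\ge12\sqrt{\eta\kappa}$,*
$$\mathbb P\Big(\big\|\textstyle\sum_js_jA_j\big\|<x\Big)\ge\exp(-4m\eta^2/x^2).$$

Up to the constants, this is a special case of [3, Theorem 1.1]. In Appendix A we derive it directly from [17].

## 3. The general program

### 3.1. Setup and main result

**Theorem 1.** *Let Assumption 1 hold, let $0\le t\le\mu$, and define $q$ and $D$ by (2). Put $C=2^{15}$. Possibly on an enlarged probability space, there are random labels $\omega_1',\dots,\omega_n'$ with the following properties.*

1. *Each $\omega_i'$ has the same law as $\omega_i$.*
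2. *With probability one, $\big\|\sum_iX_i(\omega_i')\big\|\le t+C\sqrt{\delta\mu}$.*
3. *The expected number of indices with $\omega_i'\ne\omega_i$ is at most $qD\mu/\delta\le qn$.*
4. *The relative entropy of the law of $(\omega_i')_i$ with respect to the law of $(\omega_i)_i$ is at most $qD$.*

*In particular,*
$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|\le t+C\sqrt{\delta\mu}\Big)\ \ge\ e^{-qD}\ \ge\ e^{-Kq}. \tag{4}$$

**Example 1.** Let $u_1,\dots,u_n\in\mathbb R^K$ satisfy $\sum_iu_iu_i^\top\preceq I$ and $|u_i|^2\le\delta\le1$. Take $X_i=s_iu_iu_i^\top$, $L=v=\delta$ and $\mu=1$. For $0\le t\le1$, at least
$$2^n\exp\big(-Ke^{-h(t)/\delta}\big)$$
signings have $\|\sum_is_iu_iu_i^\top\|\le t+C\sqrt\delta$. A uniform signing lies within expected Hamming distance $ne^{-h(t)/\delta}$ of this set. The case $t=0$ contains Weaver's form of the Kadison–Singer theorem, with a worse constant than in [17]. When $Ke^{-h(t)/\delta}$ is small, we recover matrix concentration up to the added term $C\sqrt\delta$.

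Dividing all matrices by $\mu$, we assume in Sections 3.2 and 3.3 that $\mu=1$. Thus $v\le L\le\delta\le1$ and $t\le1$.

### 3.2. Hiding the dangerous draws

We must control both ends of the spectrum of $\sum_iX_i$. For the second stage we also need an upper bound on $\sum_i|X_i|$. We combine the three tasks in the $3K\times3K$ matrices
$$W_i=X_i\oplus(-X_i)\oplus\big(|X_i|-\mathbb E|X_i|\big),\qquad B_i=\big(|X_i|+\mathbb E|X_i|\big)^{\oplus3}.$$
They satisfy $\mathbb EW_i=0$ and
$$\|W_i\|\le L,\qquad \pm W_i\preceq B_i,\qquad W_i^2\preceq2LB_i, \tag{5}$$
$$\sum_i\mathbb EW_i^2\preceq vI,\qquad\sum_i\mathbb EB_i\preceq2I,\qquad\sum_i\operatorname{tr}\mathbb EB_i=6D. \tag{6}$$
For the third block, these follow from $0\preceq|X_i|\preceq LI$ and $(A-A')^2\preceq2A^2+2A'^2$. The inequalities (5) remain true when $W_i$ and $B_i$ are replaced by their conditional expectations.

Set
$$\theta=\max\Big\{\frac1L\log\Big(1+\frac{Lt}v\Big),\ \frac1{\sqrt\delta}\Big\},\qquad T=\theta\sqrt\delta,\qquad\psi=\frac{e^{\theta L}-1-\theta L}{L^2}.$$
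Then $\theta\ge1$ and $T\ge1$. We claim that
$$\log(1/q)+\psi v\le\theta t+1,\qquad 1+2\psi L\le e^{2T}. \tag{7}$$
If the first entry of the maximum is attained, direct calculation gives $\log(1/q)+\psi v=\theta t$. Otherwise $\log(1/q)\le\theta t$, and $\theta L\le1$ gives $\psi v\le\theta^2v\le1$. The second inequality follows from $2\psi L\le\theta^2Le^{\theta L}\le T^2e^T$ and $T\ge1$.

Finally, put
$$a=\theta e^{2T},\qquad\alpha=\frac1{2a^2},\qquad b=\log(1/q)+12T,\qquad V_i=\psi\,\mathbb EW_i^2+\mathbb EB_i\succeq0 .$$

**Algorithm 1 (Hiding dangerous draws).** Start from $H_0=-bI$. For $i=1,\dots,n$:

1. Put $g_i=g(H_{i-1}-V_i)$. For each possible value $w$ of $\omega_i$, put $\ell_i(w)=\operatorname{tr}(g_iB_i(w))$. Let $\bar\ell_i=\operatorname{tr}(g_i\,\mathbb EB_i)$ be the mean of these numbers.
2. Toss a fresh coin with success probability $\varphi_i(\omega_i)$, where
$$\varphi_i(w)=\min\{1,\ (\ell_i(w)+\bar\ell_i)/\alpha\}.$$
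On success, hide the draw and record $O_i=*$. Otherwise record $O_i=\omega_i$.
3. Put $\tilde W_i=\mathbb E[W_i\mid O_1,\dots,O_i]$ and $H_i=H_{i-1}-V_i+\theta\tilde W_i$.

Return the record $O=(O_1,\dots,O_n)$ and the hidden set $F=\{i:O_i=*\}$.

The term $\bar\ell_i$ in step 2 matters. If only dangerous values were hidden, the act of hiding would reveal that the draw is dangerous, and $\tilde W_i$ would be dangerous too. The extra term mixes in enough harmless values to prevent this.

**Proposition 1.** *Algorithm 1 is well defined, and the following hold.*

1. *Given $O$, the labels $\omega_i$ are independent.*
2. *With probability one, $\big\|\sum_i\mathbb E[X_i\mid O]\big\|\le t+15\sqrt\delta$ and $\sum_i\mathbb E[\,|X_i|\mid O]\preceq17I$.*
3. *$\delta\,\mathbb E|F|\le qD$.*

*Proof.* **One step.** Fix $O_1,\dots,O_{i-1}$ and suppose that $H_{i-1}\prec0$. Then $g_i$ is defined. Write $\mathbb E_i$ for expectation given these records; $\omega_i$ is independent of them. Put
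$$\tilde B_i=\mathbb E[B_i\mid O_1,\dots,O_i],\qquad\tilde\ell_i=\operatorname{tr}(g_i\tilde B_i),\qquad M=g_i^{1/2}(e^{\theta\tilde W_i}-I)g_i^{1/2}.$$
For $|y|\le L$ we have $\theta y\le e^{\theta y}-1\le\theta y+\psi y^2$. With (5) and (7), this gives
$$\pm(e^{\theta\tilde W_i}-I)\preceq(\theta+2\psi L)\tilde B_i\preceq a\tilde B_i .$$
Hence $\|M\|_F\le\|M\|_1\le a\tilde\ell_i$.

We next show that either $M=0$ or $\tilde\ell_i\le\alpha$. There are three cases.

- If $\bar\ell_i\ge\alpha$, the draw is always hidden. Then $\tilde W_i=\mathbb EW_i=0$ and $M=0$.
- If the draw is revealed, then $\varphi_i(\omega_i)<1$, so $\tilde\ell_i=\ell_i(\omega_i)<\alpha$.
- If $\bar\ell_i<\alpha$ and the draw is hidden, then $\varphi_i\ge\bar\ell_i/\alpha$ everywhere. Therefore $\tilde\ell_i=\mathbb E_i[\ell_i\varphi_i]/\mathbb E_i[\varphi_i]\le\alpha$. (If $\bar\ell_i=0$, hiding has probability zero.)

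In every case $\|M\|\le a\alpha\le1/2$ and $\|M\|_F^2\le a^2\alpha\tilde\ell_i=\tilde\ell_i/2$. Lemma 1, applied at $H_{i-1}-V_i$, shows that $H_i\prec0$. By induction, the algorithm is well defined.

We have $\mathbb E_i\tilde W_i=0$, $\mathbb E_i\tilde W_i^2\preceq\mathbb EW_i^2$ and $\mathbb E_i\tilde\ell_i=\bar\ell_i$. So Lemma 1 also gives
$$\mathbb E_i\Phi(H_i)\le\Phi(H_{i-1}-V_i)+\psi\operatorname{tr}(g_i\,\mathbb EW_i^2)+\tfrac12\bar\ell_i .$$
By (3), $\Phi(H_{i-1}-V_i)\le\Phi(H_{i-1})-\operatorname{tr}(g_iV_i)$. Inserting the definition of $V_i$, we obtain
$$\mathbb E_i\Phi(H_i)\le\Phi(H_{i-1})-\tfrac12\bar\ell_i. \tag{8}$$

**Part 1.** The function $\varphi_i$ depends only on $O_1,\dots,O_{i-1}$. For a fixed record $o$, the probability $\mathbb P(\omega=w,\,O=o)$ is therefore a product over $i$. Its $i$-th factor is
$$\mathbb P(\omega_i=w_i)\big[\varphi_i(w_i)\mathbf 1_{o_i=*}+(1-\varphi_i(w_i))\mathbf 1_{o_i=w_i}\big],$$
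which involves no label other than $w_i$. This proves conditional independence. It also shows that $\tilde W_i=\mathbb E[W_i\mid O]$.

**Part 2.** Since $H_n\prec0$, (6) and (7) give
$$\theta\sum_i\tilde W_i\prec bI+\sum_iV_i\preceq(b+\psi v+2)I\preceq(\theta t+15T)I .$$
Divide by $\theta$. The first two blocks give the norm bound. The third gives
$$\sum_i\mathbb E[\,|X_i|\mid O]\preceq(1+t+15\sqrt\delta)I\preceq17I .$$

**Part 3.** Given the past, draw $i$ is hidden with probability at most $2\bar\ell_i/\alpha$. Summing (8) yields
$$\mathbb E|F|\le\frac4\alpha\big(\Phi(H_0)-\mathbb E\Phi(H_n)\big).$$
As in Minsker's dimension-free Bernstein inequality [18], we subtract the tangent of the potential at the starting point. We have $g(H_0)=(e^b-1)^{-1}I$ and $\mathbb E\tilde W_i=0$. So (3), followed by (5)–(7), gives
$$\Phi(H_0)-\mathbb E\Phi(H_n)\le\frac{\sum_i\operatorname{tr}V_i}{e^b-1}\le2e^{-b}(1+2\psi L)\,6D\le12\,e^{2T-b}D .$$
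Also $4\delta/\alpha=8T^2e^{4T}\le8e^{5T}$. Altogether,
$$\delta\,\mathbb E|F|\le96\,e^{7T-b}D\le e^{12T-b}D=qD .\qquad∎$$

### 3.3. Redrawing the hidden ones

The second stage uses repeated halving, as in [11, 19]. We keep track of the marginals and of the density along the way.

**Proposition 2.** *Let $\omega_1,\dots,\omega_m$ be independent, finitely valued labels with joint law $\nu$. Let $Z_i=Z_i(\omega_i)$ satisfy $\|Z_i\|_1\le\delta\le1$ and $\sum_i\mathbb E|Z_i|\preceq17I$. Then there is a law $\nu'$ with the same one-dimensional marginals as $\nu$ such that $\nu'\le e^{m\delta}\nu$ pointwise and, $\nu'$-almost surely,*
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le32512\sqrt\delta .$$

*Proof.* We first treat the case where all marginal probabilities are multiples of $2^{-k}$, and we allow $18$ in place of $17$. Each $\omega_i$ is then uniform on a list of $2^k$ labels, with repetitions.

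Run a knockout tournament on every list. In round $l=k,k-1,\dots,1$, each list has $2^l$ survivors. They are paired in a fixed order, and one sign per pair selects the winner. If all signs are independent and uniform, the $m$ champions have joint law $\nu$.

Write $\hat Z=Z\oplus|Z|$. Let $M_l$ be $2^{-l}$ times the sum of $\hat Z$ over all survivors at the stage when each list has $2^l$ of them. Then $M_k=\sum_i\mathbb E\hat Z_i$, and $M_0$ is the sum over the champions. Moreover,
$$M_{l-1}-M_l=\sum_{\text{pairs }(Z,Z')}s\,A,\qquad A=2^{-l}(\hat Z-\hat Z').$$
There are $m2^{l-1}$ pairs. Each $A$ satisfies $\pm A\preceq B$ for $B=2^{-l}(|Z|+|Z'|)^{\oplus2}$, and $\operatorname{tr}B\le\eta_l:=4\delta2^{-l}$. The sum of the matrices $B$ consists of two copies of the second block of $M_l$.

Put $\kappa=2^{16}$ and $x_l=24\sqrt{\kappa\delta}\,2^{-l/4}$. Then $x_l\ge12\sqrt{\eta_l\kappa}$ and
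$$\sum_{l\ge1}x_l\le127\cdot256\sqrt\delta=32512\sqrt\delta .$$
Call the signs of round $l$ *good* if $\|M_{l-1}-M_l\|<x_l$. If all earlier rounds were good, the second block of $M_l$ is at most $(18+32512)I\preceq\kappa I$. By Lemma 2, the good sign vectors then form a fraction at least
$$\exp\big(-4m2^{l-1}\eta_l^2/x_l^2\big)=\exp\big(-m\delta\,2^{-l/2}/(18\kappa)\big)$$
of all sign vectors.

In each round, choose the sign vector uniformly among the good ones, and let $\nu'$ be the resulting law of the champions. The norm bound follows from the first block of $M_0-M_k$. The law of all the signs has density at most $e^{m\delta}$ with respect to the uniform law, so $\nu'\le e^{m\delta}\nu$.

The good set in each round is invariant under reversing all signs. Each sign is therefore unbiased given the earlier rounds. Hence the empirical distribution of the survivors in each list is a martingale, and each champion has the original marginal law.

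For general $\nu$, approximate the marginals by dyadic ones on the same finite sets, and pass to a convergent subsequence of the laws $\nu'$. All three conclusions persist in the limit. ∎

*Proof of Theorem 1.* Run Algorithm 1, and put $\omega_i'=\omega_i$ for $i\notin F$. By Proposition 1, the conditional law of $(\omega_i)_{i\in F}$ given $O$ satisfies the hypotheses of Proposition 2, with $Z_i=X_i$ and $m=|F|$. Draw $(\omega_i')_{i\in F}$ from the resulting law $\nu'$.

Given $O$, the labels $\omega_i'$ and $\omega_i$ have the same law, which proves property 1. The two propositions give
$$\Big\|\sum_iX_i(\omega_i')\Big\|\le t+15\sqrt\delta+32512\sqrt\delta\le t+C\sqrt\delta,$$
which is property 2. Only hidden labels change, and $\mathbb E|F|\le qD/\delta\le qn$, which is property 3.

Given $O$, the relative entropy of $\omega'$ with respect to $\omega$ is at most $\delta|F|$. By joint convexity of relative entropy, the unconditional one is at most $\delta\,\mathbb E|F|\le qD$. This is property 4.

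Finally, a law concentrated on an event $A$ has relative entropy at least $-\log\mathbb P(A)$ with respect to $\mathbb P$, by Jensen's inequality. This gives (4). ∎

### 3.4. Experimental design through sampling

Suppose that $\mathcal I=\sum_{w\in\Omega}Y_w$ for a finite set $\Omega$ and nonzero symmetric matrices $Y_w$. For uncorrelated noise, take $\Omega=\Xi$ and $Y_\xi=\Gamma_{\xi\xi}^{-1}G_{\xi,:}^\top G_{\xi,:}$, discarding sensors with $G_{\xi,:}=0$. Given a distribution $\pi$ on $\Omega$, a *design* is a tuple $(\omega_1,\dots,\omega_c)\in\Omega^c$, and its sketch is
$$\tilde{\mathcal I}_c=\frac1c\sum_{j=1}^c\frac{Y_{\omega_j}}{\pi(\omega_j)} .$$
A *random design* has independent entries with law $\pi$.

Write $\hat Y_w=\mathcal I^{-1/2}Y_w\mathcal I^{-1/2}$. When all $Y_w\succeq0$, the leverage score distribution is $\pi^*(w)=\operatorname{tr}\hat Y_w/K$.

**Theorem 2.** *Assume that all $Y_w\succeq0$ and that $\pi\ge\beta\pi^*$ for some $\beta\in(0,1]$. Let $0<\varepsilon<1$, $\tau\ge0$, $C_1=2^{16}$ and*
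$$c\ge\frac{K(\sqrt\tau+C_1)^2}{\beta\,h(\varepsilon)} .$$

1. *A random design has accuracy $\varepsilon$ with probability at least $\exp(-Ke^{-\tau})$.*
2. *A random design can be coupled with a design that has accuracy $\varepsilon$ with probability one and differs from it in at most $ce^{-\tau}$ entries on average. Each entry of the new design has law $\pi$, so its sketch is unbiased.*
3. *If $2\le R\le e^K$ and $\tau=\log(K/\log R)$, then with probability at least $1-1/e$, one of $R$ independent random designs has accuracy $\varepsilon$.*

*Proof.* Put $d=\beta c/K\ge1$ and
$$X_j=\frac{\hat Y_{\omega_j}}{c\,\pi(\omega_j)}-\frac Ic .$$
Accuracy $\varepsilon$ means $\|\sum_jX_j\|\le\varepsilon$. The first term of $X_j$ is positive semidefinite, has trace at most $1/d$, and has mean $I/c$. Hence Assumption 1 holds with
$$L=v=1/d,\qquad\delta=2/d,\qquad\mu=2,$$
and $C\sqrt{\delta\mu}=C_1/\sqrt d$.

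Take $t=\varepsilon-C_1/\sqrt d$, which is nonnegative because $h(\varepsilon)\le\varepsilon^2/2$. The Lipschitz bound on $\sqrt h$ gives
$$\sqrt{d\,h(t)}\ge\sqrt{d\,h(\varepsilon)}-C_1\ge\sqrt\tau .$$
Thus $q=e^{-dh(t)}\le e^{-\tau}$, and Theorem 1 yields parts 1 and 2. In part 3, each design succeeds with probability at least $1/R$. ∎

**Remark 1.** For uncorrelated noise, the distribution of [14] is $\pi(w)=\operatorname{tr}Y_w/\operatorname{tr}\mathcal I$. It satisfies the hypothesis with $\beta=K\lambda_{\min}(\mathcal I)/\operatorname{tr}\mathcal I$.

For correlated noise, [14] samples pairs $w=(\xi,\zeta)$ of sensors. Their contributions are
$$Y_{\xi,\zeta}=\tfrac12(\Gamma^{-1})_{\xi\zeta}\big(G_{\xi,:}^\top G_{\zeta,:}+G_{\zeta,:}^\top G_{\xi,:}\big),$$
which are indefinite in general.

**Corollary 1.** *Let the $Y_w$ be arbitrary symmetric matrices. Put $\mathcal S=\sum_w\|\hat Y_w\|_1$ and $\mu_0=\|\sum_w|\hat Y_w|\,\|$, and assume that $\pi(w)\ge\beta\|\hat Y_w\|_1/\mathcal S$ with $\beta\in(0,1]$. For $0<\varepsilon<1$ and $\tau\ge0$, the three conclusions of Theorem 2 hold whenever*
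$$c\ge16C^2(1+\tau)\,\frac{\mathcal S\mu_0}{\beta\varepsilon^2} .$$

*Proof.* Since $\sum_w\hat Y_w=I$, we have $\mathcal S\ge K$ and $\mu_0\ge1$. Put $\sigma=\mathcal S/(\beta c)\le1$ and define $X_j$ as before. Using $|A-I/c|\preceq|A|+I/c$, we see that Assumption 1 holds with $L=\delta=2\sigma$, $\mu=2\mu_0$ and $v=\sigma\mu_0$.

Take $t=\varepsilon/2$. Then $C\sqrt{\delta\mu}\le\varepsilon/2$ and $Lt/v\le1$. Hence $\log(1/q)\ge t^2/(3v)\ge\tau$, and Theorem 1 applies. ∎

### 3.5. Practical considerations

Part 3 of Theorem 2 justifies keeping the best ensemble when the ensembles are independent random designs. The selection does not require knowledge of $\mathcal I$. If one keeps the positive definite sketch with the largest inverse condition number, then with probability at least $1-1/e$ that number is at least $(1-\varepsilon)/(1+\varepsilon)$ times the full-data value.

For uncorrelated noise, $\tilde{\mathcal I}_c$ is the FIM of an experiment that spends measurement effort $1/(c\pi(\omega_j))$ at sensor $\omega_j$. For correlated noise it is a sketch of $\mathcal I$, as in [14]. It should not be read as the FIM of the raw measurements at the selected sensors.

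## 4. Application to Schrödinger potential reconstruction

We now show that Theorem 2 is sharp for the forward model of [14]:
$$(-\Delta+p)u_p=\gamma\ \text{ in }X=(-1,1)^2,\qquad u_p=0\ \text{ on }\partial X .$$
The source $\gamma\ge0$ is smooth and not identically zero. The data are point values of $u_p$ on a finite set $\Xi\subset X$, with independent standard Gaussian noise.

### 4.1. A basis with localized sensitivities

Fix a smooth background potential $p_*>0$. Then $u_{p_*}$ is smooth and positive in $X$. Assume $|\Xi|\ge K$, and choose $f_1,\dots,f_K\in C_c^\infty(X)$ with disjoint supports and $\sum_{x\in\Xi}f_k(x)^2=1$. Parameterize the potential by
$$p=p_*+\sum_{k=1}^Kp_k\phi_k,\qquad\phi_k=-\frac{(-\Delta+p_*)f_k}{u_{p_*}}\in C_c^\infty(X).$$
At $p_*$, the derivative of $u_p$ with respect to $p_k$ solves $(-\Delta+p_*)f=-\phi_ku_{p_*}$ with zero boundary values. It therefore equals $f_k$.

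It follows that $\mathcal I=I$, and that the leverage score distribution coincides with the distribution of [14]. Under this distribution a sensor falls in the support of each $f_k$ with probability $1/K$, and then contributes $(K/c)e_ke_k^\top$ to the sketch. Thus
$$\tilde{\mathcal I}_c=\frac Kc\operatorname{diag}(n_1,\dots,n_K),$$
where the counts $(n_1,\dots,n_K)$ are multinomial with $c$ trials and equal cell probabilities.

### 4.2. Effect of resampling and repair

**Theorem 3.** *Consider the problem of Section 4.1 with $\pi=\pi^*$. Let $0<\varepsilon<1$, $9\le\tau\le(K-1)/4$ and*
$$c\le\frac{K(\sqrt\tau-3)^2}{h(\varepsilon)} .$$
*Then a random design has accuracy $\varepsilon$ with probability at most $\exp(-2Ke^{-\tau})$. Any coupling with a design of size $c$ that always has accuracy $\varepsilon$ changes at least $2Ke^{-\tau}$ entries on average.*

*Proof.* If $c<K$, every sketch is singular and no design has accuracy $\varepsilon$. So assume $d=c/K\ge1$, and put $\varrho=\mathbb P(n_1>(1+\varepsilon)d)$.

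Let $k=(1+y)d$ be an integer with $0<y\le3$, so that $k<c$. Stirling's bound for binomial coefficients [5, Lemma 4.7.1] gives
$$\mathbb P(n_1=k)\ge\frac1{\sqrt{8k}}\exp\Big(-k\log\frac kd-(c-k)\log\frac{c-k}{c-d}\Big).$$
We use $\log z\le z-1$ in the last term, and then $y^2\le4h(y)$. This bounds the exponent in absolute value by
$$d\,h(y)+\frac{dy^2}{K-1}\le\Big(1+\frac4{K-1}\Big)d\,h(y).$$

Put $\varepsilon'=\varepsilon+2/\sqrt d\le3$. The interval $((1+\varepsilon)d,(1+\varepsilon')d]$ contains at least $\sqrt d$ integers, each at most $4d$. Therefore
$$\varrho\ge\frac16\exp\Big(-\Big(1+\frac4{K-1}\Big)d\,h(\varepsilon')\Big).$$
The Lipschitz bound gives $\sqrt{d\,h(\varepsilon')}\le\sqrt\tau-3+\sqrt2\le\sqrt\tau-3/2$. Since $\tau\ge9$, it follows that $d\,h(\varepsilon')\le\tau-6$. As $4\tau/(K-1)\le1$, we conclude that
$$\varrho\ge e^{5-\tau}/6\ge2e^{-\tau}.$$

Accuracy $\varepsilon$ requires $n_k\le(1+\varepsilon)d$ for every $k$. Multinomial counts satisfy $\mathbb P(n_k\le z\text{ for all }k)\le\prod_k\mathbb P(n_k\le z)$ by Mallows' inequality [16]. So the success probability is at most $(1-\varrho)^K\le e^{-K\varrho}$.

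A repair must remove at least one sensor from each overfull cell, and there are $K\varrho$ such cells on average. ∎

Let $c^*(K,R,\varepsilon)$ be the least integer with the following property. For every $c\ge c^*$ and every problem with $K$ parameters and uncorrelated noise, the best of $R$ independent leverage score designs has accuracy $\varepsilon$ with probability at least $0.6$.

**Corollary 2.** *Let $0<\varepsilon<1$ and $R\ge2$, and suppose that $\tau=\log(K/\log R)\ge9$. Then*
$$\frac{K(\sqrt\tau-3)^2}{h(\varepsilon)}\ \le\ c^*(K,R,\varepsilon)\ \le\ \Big\lceil\frac{K(\sqrt\tau+C_1)^2}{h(\varepsilon)}\Big\rceil .$$
*Hence, uniformly in $\varepsilon$,*
$$c^*(K,R,\varepsilon)=(1+o(1))\,\frac{K\log(K/\log R)}{h(\varepsilon)}\qquad\text{as }K/\log R\to\infty .$$

*Proof.* The upper bound is part 3 of Theorem 2. For the lower bound, $K\ge e^\tau\log2$ implies $\tau\le(K-1)/4$. By Theorem 3, at or below the stated size each design succeeds with probability at most $R^{-2}$. So the best of $R$ succeeds with probability at most $1/R\le1/2$. ∎

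In the worst case, polynomially many restarts do not change the leading term $K\log K/h(\varepsilon)$. Taking $R\approx\exp(K^z)$ with $0<z<1$ multiplies it by $1-z$.

The lower bound uses only a union bound over the $R$ designs, so they need not be independent. It applies, for example, to $R$ states of a stationary Markov chain with invariant law $(\pi^*)^{\otimes c}$. It does not apply to samplers that use the selection criterion to steer the ensemble.

**Remark 2 (The added term is necessary).** Take as sensors the edges $\{j,k\}$ of the complete graph on $K+1$ vertices. Let the parameter space be $\mathbf 1^\perp\subset\mathbb R^{K+1}$, with orthogonal projection $\Pi$, and let
$$Y_{jk}=\frac{(e_j-e_k)(e_j-e_k)^\top}{K+1} .$$
Then $\mathcal I=\Pi$ and $\pi^*$ is uniform. If edge $\{j,k\}$ is used $n_{jk}$ times, the off-diagonal entries give
$$K\|\tilde{\mathcal I}_c-\Pi\|^2\ge2\sum_{j<k}\Big(\frac{Kn_{jk}}{2c}-\frac1{K+1}\Big)^2\ge\frac{K^2}{2c}-\frac K{K+1} .$$
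For $c\le K^2/4$, every design therefore has error at least $\frac12\sqrt{K/c}$. So the term $\sqrt{\delta\mu}$ in Theorem 1 has the correct order.

## 5. Discussion

The factor $K$ in matrix concentration comes from a union bound, and the resulting estimate stops being informative at $c\approx K\log K$. Theorem 1 shows that the Bennett tail $q$ remains meaningful below this point. It bounds the fraction of draws that must be changed, and $Kq$ bounds the logarithm of the number of restarts needed. For leverage score sampling, this determines the worst-case trade-off between sensors and restarts to leading order.

The results have three limitations.

- The constant $C$ is large and we have not optimized it. The theorems describe the growth in $K$ and $R$, and give no useful numerical guarantee for the nine-parameter experiments of [14].
- Algorithm 1 is explicit, but we do not give an efficient implementation of the redrawing step. Our argument only reduces that task to a fraction $q$ of the sensors.
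- As in [14], all statements concern the linearization at $p_*$.

It would be interesting to know whether (4) holds with the same exponent when the added term involves only $\sqrt v$ and the Frobenius norms of the summands, as in [3]. It also remains to find the best constant in that term.

## Appendix A. Proof of Lemma 2

For positive semidefinite $r\times r$ matrices $E_1,\dots,E_N$, the mixed characteristic polynomial is
$$\chi[E_1,\dots,E_N](x)=\prod_{j=1}^N(1-\partial_{z_j})\det\Big(xI+\sum_jz_jE_j\Big)\Big|_{z=0}.$$
It is monic of degree $r$ and affine in each $E_j$. Its first two nonleading coefficients show that its roots $\rho_k$ satisfy
$$\sum_k\rho_k=\sum_j\operatorname{tr}E_j,\qquad\sum_k\rho_k^2=\operatorname{tr}\Big(\sum_jE_j\Big)^2+\sum_j\big[(\operatorname{tr}E_j)^2-\operatorname{tr}E_j^2\big]. \tag{9}$$
We use the following facts from [17, Sections 3–5].

- **(M1)** The polynomial $\chi$ is real-rooted.
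- **(M2)** If $\sum_jE_j=I$ and $\operatorname{tr}E_j\le\eta$, its largest root is at most $(1+\sqrt\eta)^2$.
- **(M3)** Two monic polynomials of the same degree have a common interlacing if all their convex combinations are real-rooted.
- **(M4)** Real stability is preserved by $1-\partial_z$, and by setting a variable to a real value if the result is nonzero. A bivariate real stable polynomial of degree $r$ equals $\pm\det(xA+zB+S)$ for some $r\times r$ matrices $A,B\succeq0$ and a Hermitian matrix $S$.

The next inequality is due to M. B. Cohen [10]; see also [8]. We include a proof.

**Lemma 3.** *The largest root of $\chi[E_1,\dots,E_N]$ is at least $\lambda_{\max}(\sum_jE_j)$.*

*Proof.* For $1\le k\le N$ put
$$P_k(x,z)=\prod_{j<k}(1-\partial_{z_j})\det\Big(xI+\sum_{j<k}z_jE_j+zE_k-\sum_{j>k}E_j\Big)\Big|_{z_1=\dots=z_{k-1}=0}.$$
This polynomial is real stable and has degree $r$, and its coefficient of $x^r$ is one. By (M4) and a congruence, $P_k(x,z)=\det(xI+zB-S)$ with $B\succeq0$ and $S$ Hermitian.

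The largest root of $P_k(\cdot,-1)$ is $x_0=\lambda_{\max}(B+S)$. Put $Q=x_0I-S\succeq B$. Then
$$(1-\partial_z)P_k(x_0,0)=\det Q-\operatorname{tr}(\operatorname{adj}(Q)B)\le0 .$$
Indeed, if $Q$ is singular, this follows from $\operatorname{adj}Q\succeq0$. Otherwise $Q^{-1/2}BQ^{-1/2}\succeq0$ has the eigenvalue $1$, so its trace is at least $1$.

Hence the monic polynomial $(1-\partial_z)P_k(\cdot,0)$ has a root that is at least $x_0$. This polynomial equals $P_{k+1}(\cdot,-1)$ for $k<N$, and $\chi$ for $k=N$. Since $P_1(\cdot,-1)$ is the characteristic polynomial of $\sum_jE_j$, the claim follows by induction. ∎

*Proof of Lemma 2.* By scaling, assume $\kappa=1$, so that $\eta\le1$. For $s=\pm1$, define the positive semidefinite matrices
$$E_j(s)=\tfrac12(B_j+sA_j)\oplus\tfrac12(B_j-sA_j).$$
Let $r$ be their size and $\bar E_j$ their average over $s$. Both $E_j(s)$ and $\bar E_j$ have trace $\operatorname{tr}B_j\le\eta$.

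Write $I-\sum_j\bar E_j$ as a sum of rank-one positive semidefinite matrices, each of trace at most $\eta$. We append these fixed matrices to every argument list of $\chi$ below. With $S=\sum_js_jA_j$, the full list for a signing sums to $I+\frac12(S\oplus(-S))$. Its largest eigenvalue is $1+\|S\|/2$.

To a partial signing $(s_1,\dots,s_k)$ attach the polynomial
$$\chi_{s_1\dots s_k}=\chi[E_1(s_1),\dots,E_k(s_k),\bar E_{k+1},\dots,\bar E_m].$$
It is the average of its two children, which have a common interlacing by (M1) and (M3). Put $y=1+x/2$, and call a partial signing *good* if all roots of its polynomial are less than $y$.

Suppose a parent is good. By the common interlacing, there is a point that lies between the two largest roots of each child. Both children are nonpositive there, and so is the parent. Hence this point is less than $y$. A child that is not good therefore has $y$ between its two largest roots, and is nonpositive at $y$.

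It follows that $\chi_{s_1\dots s_k}(y)\mathbf 1_{\text{good}}$ is a nonnegative submartingale. By (M2), the roots $\rho_k$ of $\chi_\emptyset$ are at most $1+3\sqrt\eta\le1+x/4$, so the empty signing is good. Therefore
$$\chi_\emptyset(y)\le\mathbb E\big[\chi_{s_1\dots s_m}(y)\mathbf 1_{\text{good}}\big]. \tag{10}$$

By Lemma 3, a good complete signing has $\|S\|<x$. By (9), the roots of its polynomial have mean one. The arithmetic–geometric mean inequality then bounds its value at $y$ by $(x/2)^r$. So the right side of (10) is at most $(x/2)^r\,\mathbb P(\|S\|<x)$.

For the left side, (9) gives $\sum_k(\rho_k-1)=0$ and $\sum_k(\rho_k-1)^2\le m\eta^2$, because the appended rank-one matrices contribute nothing to the bracket in (9). The numbers $y_k=2(\rho_k-1)/x$ are at most $1/2$. Hence
$$\chi_\emptyset(y)=(x/2)^r\prod_k(1-y_k)\ge(x/2)^r\exp\Big(-\sum_k(y_k+y_k^2)\Big)\ge(x/2)^re^{-4m\eta^2/x^2}.$$
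Comparing the two sides of (10) proves the lemma. ∎
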